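# Counting Integer Hulls in Bounded Parametric Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric timed automata (PTAs) model real-time systems with unknown timing constants. Dense integer-complete synthesis for bounded PTAs terminates because extrapolated symbolic states have finitely many integer hulls. We determine how many. Fix a PTA with non-strict constraints and $k\ge1$ parameters, let the parameters range over $[0,B]$, and take hulls with precision $1/N$. There are at most $2^{O(\Phi)}$ hulls, where
$$\Phi=(BN)^{k-1}\,B^{1/(k+1)}\,N^{1/(k+1)^2}.$$
For each $k$, one fixed PTA with three clocks has $2^{\Omega(\Phi)}$ hulls for all $B\ge2$ and $N\ge1$. With four clocks, the reachability and unavoidability algorithms of André, Lime and Roux can make $2^{2^{\Theta(\Phi)}}$ recursive calls. For one parameter and $N=1$, even the inclusion-maximal hulls of a fixed PTA can number $2^{\Theta(\sqrt B)}$. For reachability, we give a different convergence test that remains sound and integer-complete, and takes time polynomial in $BN$ on each fixed PTA.

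## 1 Introduction

Real-time systems often have to be verified before their timing constants are chosen. Parametric timed automata (PTAs) [AHV93] allow this by letting the constraints of a timed automaton [AD94] mention parameters. The set of valuations for which a location is reachable cannot be computed in general, even when the parameters are bounded [Mil00].

André, Lime and Roux [ALR26] obtain terminating algorithms, RIEF for reachability and RIAF for unavoidability, by settling for a dense set of correct valuations that contains all correct integer ones. They stop exploring a branch when the *integer hull* of the extrapolated symbolic state repeats. Rescaling the constants replaces the integers by the multiples of $1/N$. Termination holds because there are finitely many such hulls.

We ask how many there are. What does it cost to enlarge the parameter domain of a given model, or to refine the precision?

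### 1.1 Related work

Integer hulls were introduced for PTAs in [JLR15], which also shows that reachability-emptiness over bounded integer parameters is PSPACE-complete. Related extrapolations appear in [BBBČ16, AA22]. Inclusion, merging and hull abstractions for parametric games are compared in [DPP26]. These works assess their abstractions experimentally. We know of no earlier estimate of the number of hulls that a PTA can generate.

The counting of general lattice polytopes goes back to Arnold [Arn80]. Bárány and Vershik [BV92] showed that there are $2^{O(V^{(d-1)/(d+1)})}$ of volume at most $V$ in dimension $d$, up to lattice symmetries. Applied to one clock difference at a time, this gives $2^{O((BN)^{k(k+1)/(k+2)})}$ hulls for $k$ parameters. We show that this exponent is too large for every $k$, and that $B$ and $N$ have different exponents.

We borrow several ideas:

- approximation of convex sets [Dud74, BI75], and its use for bounding numbers of lattice vertices [RSW01];
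- lower bounds from independently removable vertices [Arn80], and randomly placed lattices [BM05];
- the storage of numbers in clock phases [AHV93, Mil00];
- digitization [HMP92], and covering a state by a union of earlier ones [BLP+99].

### 1.2 Contribution

Consider a fixed PTA with non-strict constraints and $k\ge1$ parameters in $[0,B]$, and let
$$\Phi=\Phi_k(B,N)=(BN)^{k-1}B^{1/(k+1)}N^{1/(k+1)^2}.$$
For instance, $\Phi_1=B^{1/2}N^{1/4}$ and $\Phi_2=B^{4/3}N^{10/9}$.

Our main result is that, for $B\ge2$, **the worst-case number of hulls is $2^{\Theta(\Phi)}$** (Theorems 3.6 and 4.4). Three clocks attain this order. Further clocks change only the implied constant.

There are two algorithmic consequences. For $B\ge2$, RIEF and RIAF make $2^{2^{\Theta(\Phi)}}$ calls on a fixed four-clock PTA (Theorem 5.1). This is triply exponential in the bit length of $B$ and $N$. Moreover, for $k=N=1$, discarding included hulls does not improve the worst-case order (Proposition 5.2).

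Finally, the cost can be avoided for reachability. Another convergence test gives a sound, integer-complete union of polyhedra in time polynomial in $BN$ for each fixed PTA (Theorem 5.3).

### 1.3 Outline

Section 2 fixes the definitions. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats the algorithms, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Forms and parametric timed automata

A *form* is an affine function $\lambda(p)=a\cdot p+b$ on $\mathbb R^k$. We identify it with $(a,b)\in\mathbb R^{k+1}$ and call it *integer* if this vector is. We write $|\cdot|$ for the Euclidean norm.

A PTA $\mathcal A$ has a finite set $L$ of locations, an initial location, a finite set $X$ of clocks, parameters $p=(p_1,\dots,p_k)$ with $k\ge1$, and finitely many edges. Each edge has a guard and a set of clocks to reset, and each location has an invariant. Guards and invariants are conjunctions of inequalities $x\le\lambda(p)$ and $x\ge\lambda(p)$, where $\lambda$ is an integer form. Thus all polyhedra are closed, which is also the working convention of [ALR26].

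The parameter domain is $[0,B]^k$ and the precision is $1/N$, for positive integers $B,N$. A *grid point* has all coordinates in $\frac1N\mathbb Z$. We write $\Gamma$ for the set of grid points of $[0,B]^k$. Implied constants may depend on $\mathcal A$ and $k$, but never on $B$ or $N$.

### 2.2 Symbolic semantics

A symbolic state is a pair $(\ell,C)$ of a location and a polyhedron of pairs $(w,v)$, where $w$ values the clocks and $v\in[0,B]^k$. Its *slice* at $v$ is $v(C)=\{w:(w,v)\in C\}$. We use two standard facts [HRSV02, JLR15].

1. The slice at $v$ of the state reached along a path consists of the clock valuations reachable along that path, followed by a delay, when $p=v$. In particular, successors are computed slice by slice.
2. Reachable polyhedra are defined by inequalities $x-x'\le\lambda(p)$, with $x,x'\in X\cup\{0\}$ possibly equal and $\lambda$ integer. Eliminating a clock preserves this shape.

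At $v\in\Gamma$, a slice is a system of difference constraints with grid constants. It is therefore the convex hull of its grid points.

### 2.3 Extrapolation and integer hulls

Let $M$ be the least positive integer exceeding every value that a form of $\mathcal A$ takes on $[0,B]^k$. Then $M=O(B)$.

The extrapolation of $C$ is the union of pieces $C_J$, for $J\subseteq X$. To form $C_J$, impose $x\ge M$ for $x\in J$ and $x\le M$ for $x\notin J$. Then eliminate the clocks of $J$ and let them range freely over $[M,\infty)$.

Let $\mathrm{IH}_N(C)$ be the convex hull of the grid points of $C$. The *hull* of $(\ell,C)$ is $\big(\ell,\bigcup_J\mathrm{IH}_N(C_J)\big)$. For $N=1$, this is the object stored by RIEF and RIAF. For general $N$, it corresponds to the object stored after multiplying all constants, including $B$ and $M$, by $N$.

We write $H_{\mathcal A}(B,N)$ for the number of distinct hulls of reachable symbolic states.

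## 3 An upper bound on the number of hulls

### 3.1 Profiles

The bound on a clock difference is a minimum of integer forms. A hull records the values of this minimum on the grid.

**Example 3.1.** Let $k=N=1$, fix integers $h,n\ge0$, and put
$$\lambda_i(p)=n^2+i^2-2i(p-h)\qquad(1\le i\le n).$$
Then $\lambda_i(h+j)=n^2-j^2+(i-j)^2$. So $\lambda_j$ is the unique smallest form at $h+j$, and different subfamilies have different minima on the integers. Values of order $B$ leave room for about $\sqrt B$ such forms.

**Definition 3.2.** Fix a constant $\mu\ge1$. A *profile* is a pair $(S,f)$, where $S$ is the intersection of $\Gamma$ with a convex set, and $f:S\to[0,\mu B]$ is the restriction of a minimum of finitely many integer forms.

We shall describe a profile by lattice polytopes in the space of forms.

### 3.2 Counting lattice polytopes

Constants in this subsection depend only on the dimension $d$. The first lemma is the construction of [Dud74, BI75].

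**Lemma 3.3.** Let $D$ be a nonempty compact convex subset of the unit ball of $\mathbb R^d$, and let $0<\delta\le1$. There are $O(\delta^{1-d})$ pairs $(u_j,\nu_j)$, with $u_j\in D$ and $|\nu_j|=1$, such that every unit vector $\nu$ has an index $j$ with
$$|\nu-\nu_j|\le\delta\quad\text{and}\quad \nu\cdot u_j\ge\max_{u\in D}\nu\cdot u-\delta^2.$$

*Proof.* Take a $(\delta/2)$-net $(y_j)$ of the sphere of radius 2. Let $u_j$ be the point of $D$ nearest to $y_j$, and let $\nu_j$ be the direction of $y_j-u_j$.

Given $\nu$ and a maximizer $u$, take $y=u+s\nu$ on the sphere, with $s\ge1$. Its nearest point in $D$ is $u$. Choose $j$ with $|y-y_j|\le\delta/2$. The nearest-point map $\pi$ and the map $\mathrm{id}-\pi$ are both 1-Lipschitz, so $|u-u_j|\le\delta/2$ and $|\nu-\nu_j|\le\delta$. Since $\nu_j\cdot(u-u_j)\le0$, we get $\nu\cdot(u-u_j)\le(\nu-\nu_j)\cdot(u-u_j)\le\delta^2$. ∎

Let $d\ge2$ and $\alpha=(d-1)/(d+1)$. A *lattice polytope* has its vertices in $\mathbb Z^d$. By Andrews' theorem [And63], a full-dimensional lattice polytope of volume $V$ has $O(V^\alpha)$ vertices.

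Put $\psi(n,y)=n\log(2+y/n)$, with $\psi(0,y)=0$. This function is nondecreasing in both arguments. It is concave and homogeneous, hence superadditive. A set of size $O(n+y)$ has $2^{O(\psi(n,y))}$ subsets of size $O(n)$.

We need a version of the Bárány–Vershik bound that accounts for the number of vertices. Much finer results are known in the plane [BE17].

**Lemma 3.4.** A convex body of volume at most $V$ in $\mathbb R^d$ contains at most $2^{O(\psi(n,V^\alpha))}$ full-dimensional lattice polytopes with at most $n$ vertices.

*Proof.* If a convex body $E$ contains a full-dimensional lattice polytope $Q'$, then
$$\#\big((E\setminus Q')\cap\mathbb Z^d\big)\le d!\,(\operatorname{vol}E-\operatorname{vol}Q').\tag{1}$$
To see this, start from $\operatorname{conv}(E\cap\mathbb Z^d)$. Repeatedly delete a vertex outside $Q'$ and take the hull of the remaining lattice points. Each step removes one lattice point and a positive multiple of $1/d!$ of volume. Taking for $Q'$ a lattice simplex of least volume shows that the given body has $O(V)$ lattice points, unless there is nothing to count.

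We now encode a polytope $Q$. Let $X_0$ be $d+1$ of its vertices spanning a simplex of maximum volume. There are $O(V)^{d+1}$ possibilities, which is within the claimed bound. Use a Euclidean structure in which this simplex is regular, centred at the origin, and of inradius 1. By maximality, all barycentric coordinates of points of $Q$ lie in $[-1,1]$. So $Q$ lies in a ball of radius $O(1)$.

Put $n_j=2^{j(d-1)}$, and let $J$ be least with $n_J\ge n$. For $0<j<J$, apply Lemma 3.3 with $\delta=2^{-j}$. Replace each $u_j$ obtained by at most $d+1$ vertices of $Q$ whose hull contains it, and add $X_0$. This gives a set $X_j$ of $O(n_j)$ vertices. Its hull contains the unit ball, so comparing support functions gives
$$Q\subseteq(1+c\,4^{-j})\operatorname{conv}X_j$$
for a constant $c$. This also holds for $j=0$. Let $X_J$ consist of all vertices of $Q$.

A vertex of $Q$ outside $X_j$ is outside $\operatorname{conv}X_j$. By (1), the sets $X_0$ and $X_j$ therefore determine a set of $O(n_j+4^{-j}V)$ points containing $X_{j+1}$. Since $4^{-j}V/n_j=(V^\alpha/n_j)^{1/\alpha}$, specifying $X_{j+1}$ takes $O(\psi(n_j,V^\alpha))$ bits. Finally,
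$$\sum_{j<J}\psi(n_j,V^\alpha)\le\sum_{j<J}n_j\Big(\log\big(2+\tfrac{V^\alpha}{n}\big)+\log\tfrac n{n_j}\Big)=O(\psi(n,V^\alpha)).\qquad∎$$

### 3.3 Counting profiles

Few grid points lie near the boundary of the domain of a profile. Far from that boundary, only forms of small slope can attain the minimum. The quantity $\Phi$ arises where these two restrictions balance.

**Proposition 3.5.** For fixed $k$ and $\mu$, there are $2^{O(\Phi)}$ profiles.

*Proof.* Each grid line parallel to the first axis meets $S$ in an interval. Hence $S$ can be described with $O\big((BN)^{k-1}\log(2BN)\big)=O(\Phi)$ bits. Fix a nonempty $S$, and put $D=\operatorname{conv}S$.

*Layers.* The *depth* of $v\in S$ is the largest radius of a closed ball centred at $v$ inside $D$. If it is less than $t$, then moving $v$ by $\sqrt k\,t$ in one of the $2k$ coordinate directions leaves $D$. Counting along grid lines gives, for $t\ge1/N$,
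$$\#\{v\in S:\operatorname{depth}(v)<t\}=O(N^kB^{k-1}t).\tag{2}$$
Set
$$t_0=B^{1/(k+1)}N^{-k(k+2)/(k+1)^2},\qquad t_i=2^{-i}t_0.$$
Then $1/N\le t_0\le B$ and $N^kB^{k-1}t_0=\Phi$. Let $I$ be the last index with $t_I\ge1/N$.

By (2), there are $O((BN)^{k-1})$ points of depth less than $t_I$. We list the values of $f$ at these points, using $O(\Phi)$ bits.

Let $S_0$ be the points of depth at least $t_0$. For $1\le i\le I$, let $S_i$ be those with depth in $[t_i,t_{i-1})$; there are $O(2^{-i}\Phi)$ of them. It suffices to describe $f$ on each $S_i$, $0\le i\le I$, with $O((i+1)2^{-i}\Phi)$ bits.

*Locating the forms.* Fix $i$ and put $A=B/t_i\ge1$. For $v\in S_i$, choose a defining form $\lambda_v=(a,b)$ that attains $f(v)$. It is nonnegative on $S$, hence on $D$, and is at most $\mu B$ at $v$. Since $v$ has depth at least $t_i$, we have $|a|\le\mu A$.

Apply Lemma 3.3 to $D/(\sqrt kB)$ with $\delta=A^{-1/2}$, and scale the points back. We obtain $m=O(A^{(k-1)/2})$ pairs $(u_j,\nu_j)$ that depend only on $S$ and $i$. Take $\nu=-a/|a|$, or any $\nu$ if $a=0$. The lemma then places $\lambda_v$ in one of the convex sets
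$$E_j=\big\{(a,b):\ |a|\le\mu A,\ \operatorname{dist}(a,\mathbb R\nu_j)\le\mu\sqrt A,\ 0\le a\cdot u_j+b\le\mu(1+\sqrt k)B\big\}.$$

Let $U=[0,1]^{k+1}$. Adding an element of $U$ changes $a$ by $O(1)$ and $a\cdot u_j+b$ by $O(B)$. So every $E_j+U$ has volume at most some $V=\Theta(A^{(k+1)/2}B)$.

In dimension $k+1$ we have $\alpha=k/(k+2)$. With $\gamma=(k^2+k-1)/(k+2)$, we get
$$mV^\alpha=O\big(A^\gamma B^{k/(k+2)}\big)=O(2^{\gamma i}\Phi),\tag{3}$$
where the last step substitutes $A=2^iB^{k/(k+1)}N^{k(k+2)/(k+1)^2}$.

*Encoding the forms.* Assign each $\lambda_v$ to one $E_j$ containing it. Let $Q_j$ be the convex hull of the forms assigned to $E_j$. For $v\in S_i$,
$$f(v)=\min_j\min_{\lambda\in Q_j}\lambda(v).$$
If $Q_j$ is nonempty, then $Q_j+U$ is a full-dimensional lattice polytope, and it determines $Q_j$. Let $n_j$ be its number of vertices, with $n_j=0$ if $Q_j$ is empty.

We have $\sum_jn_j\le n$ for a fixed integer $n=\Theta(2^{-i}\Phi)$. For $i\ge1$ this holds because $\sum_j n_j\le2^{k+1}|S_i|$. For $i=0$ it follows from Andrews' theorem and (3).

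There are $\binom{n+m}{n}$ choices of the vector $(n_j)$. By Lemma 3.4 and superadditivity, this vector and the polytopes together take
$$O\big(\psi(n,mV^\alpha)\big)=O\big((i+1)2^{-i}\Phi\big)$$
bits, as required. ∎

**Theorem 3.6.** Every PTA with non-strict constraints and $k\ge1$ parameters satisfies $H_{\mathcal A}(B,N)\le2^{O(\Phi_k(B,N))}$ for all $B,N\ge1$.

*Proof.* Consider a piece $C_J$ of a reachable state. Let $S$ be the set of $v\in\Gamma$ at which it has a nonempty slice. For distinct $x,x'\in(X\setminus J)\cup\{0\}$, let $g_{x,x'}$ be the minimum of $M$ and the forms that bound $x-x'$ in a description of $C_J$.

These clocks lie in $[0,M]$, so $-M\le g_{x,x'}\le M$ on $S$. Thus $(S,M+g_{x,x'})$ is a profile, with $\mu$ depending only on $\mathcal A$. These profiles determine the slices of $C_J$ on $\Gamma$, and hence $\mathrm{IH}_N(C_J)$. A hull is therefore determined by its location and at most $2^{|X|}(|X|+1)^2$ profiles. ∎

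## 4 A matching lower bound

We first find $\Omega(\Phi)$ forms that behave as in Example 3.1. We then build a fixed automaton that can impose any subfamily of them. Put $W(p)=1+p_1+\dots+p_k$.

### 4.1 Independent forms

**Lemma 4.1.** Let $B\ge2$, and let $BN$ be sufficiently large in terms of $k$. There are $n=\Omega(\Phi)$ valuations $v_i\in\Gamma$ and integer forms $\lambda_i$ such that
$$0\le\lambda_i(v_i)<5W(v_i),\qquad\lambda_i(v_i)<\lambda_j(v_i)\quad(j\ne i).$$

*Proof.* We look for integer forms near the tangent planes of a concave function that rises steeply across a thin curved layer. When $k=1$, the coordinates in $\mathbb R^{k-1}$ below are absent.

*Scales.* Fix a small $\varepsilon>0$ depending only on $k$. Put
$$\beta=\frac B{8k},\qquad\eta=(\varepsilon^3N^{-k})^{1/(k+1)},\qquad\omega=\sqrt{\eta t},\qquad\tau=t\sqrt{\eta/\beta},$$
where $t$ is chosen so that $N^k\omega^{k-1}\tau=\varepsilon$. Solving gives $t=\Theta(t_0)$, with $t_0$ as in Proposition 3.5.

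For small $\varepsilon$ we have $\eta<1$ and $\eta\le\beta/4$. For large $BN$ we have $t\le\beta$. Hence $\tau\le\omega\le\beta/2$ and $\tau\le t/2$.

*The concave function.* For $z=(y,s)\in\mathbb R^{k-1}\times\mathbb R$, put
$$u(z)=s-\frac B4-\frac{|y|^2}{2\beta},\qquad F(z)=\beta\Big(\frac{2u(z)}t-\frac{u(z)^2}{2t^2}\Big).$$
The layer is $\Lambda=\{z:y\in[0,\beta)^{k-1},\ 0\le u(z)<t\}$. Let $\rho$ be the Euclidean distance in the coordinates $(y/\omega,u/\tau)$.

Fix $z\in\Lambda$ and put $\sigma=y/\beta$. Write an arbitrary point as $z'=z+(\xi,\sigma\cdot\xi+\zeta)$, and abbreviate $\rho=\rho(z,z')$. Then
$$u(z')-u(z)=\zeta-\frac{|\xi|^2}{2\beta},\qquad\frac{|\xi|^2}{2\beta}\le\frac\tau4\cdot\frac{|\xi|^2}{\omega^2}.\tag{4}$$
The tangent form of $F$ at $z$ is $T_z(z')=F(z)+(\beta/t)(2-u(z)/t)\,\zeta$. Direct expansion gives
$$T_z(z')-F(z')=\frac\eta2\left[\frac{(u(z')-u(z))^2}{\tau^2}+\Big(2-\frac{u(z)}t\Big)\frac{|\xi|^2}{\omega^2}\right]\in\Big[\frac\eta2\rho^2,\ \eta\rho^2\Big].\tag{5}$$

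*Cells and caps.* The *cell* of $z$ consists of the points $z'$ with $\xi\in[0,\omega)^{k-1}$ and $\zeta\in[0,\tau)$. Its volume is $\varepsilon N^{-k}$. By (4), its points satisfy $\rho\le2k$. They lie in $[0,B/2]^k$, with last coordinate between $B/4$ and $B/4+2k\beta=B/2$.

The *cap* of $z$ consists of the forms
$$z'\mapsto T_z(z')+\eta\,(e_0+e_1\cdot\xi/\omega+e_2\,\zeta/\tau),\qquad(e_0,e_1,e_2)\in[0,1)^{k+1}.$$
Its volume is $\eta^{k+1}/(\omega^{k-1}\tau)=\varepsilon^2$.

By (4), the added term has absolute value at most $\eta(1+k\rho+\rho^2/4)$. With (5), every form $\lambda$ in the cap satisfies
$$\lambda(z')-F(z')\ge\eta\,(\rho^2/4-k\rho-1)\quad\text{for all }z'.$$
On the cell of $z$, it also satisfies
$$\lambda-F\le(4k^2+k+1)\eta\le6k^2\eta,\qquad0\le\lambda\le\tfrac52\beta+(k+1)\eta\le B.$$
The first bound is at least $14k^2\eta$ when $\rho\ge10k$. We obtain:

> (∗) If $z,\tilde z\in\Lambda$ and $\rho(z,\tilde z)\ge12k$, then on the cell of $z$, every form in the cap of $z$ is strictly below every form in the cap of $\tilde z$.

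*Random shifts.* Choose $c\in[0,1)^k$ and a form $\theta\in[0,1)^{k+1}$, uniformly and independently. Translate all cells by $c$, and replace each form $\lambda$ in a cap by $v\mapsto\lambda(v-c)+\theta(v)$. This preserves volumes and (∗). Since $B\ge2$, the cells remain in $[0,B]^k$. On its own cell, each shifted form takes values between $0$ and $B+W<5W$.

Call $z$ *successful* if its shifted cell contains a grid point and its shifted cap contains an integer form. We claim that an independent uniform $z\in\Lambda$ is successful with probability at least $\varepsilon^3/2$. Note that $\sigma$ is then uniform in $[0,1)^{k-1}$.

Say that a set *packs* for a lattice if no two of its points differ by a nonzero lattice vector. A uniformly random translate of such a set meets the lattice with probability equal to its volume divided by the lattice determinant.

If the cell does not pack for the grid, there is a nonzero $(m,m')\in\mathbb Z^{k-1}\times\mathbb Z$ with
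$$\|m\|_\infty<N\omega,\qquad|m'-\sigma\cdot m|<N\tau.$$
Since $(N\tau)^k\le\varepsilon<1$, we have $m\ne0$. There are at most $(3N\omega)^{k-1}$ such $m$. For each of them, $\sigma\cdot m$ is uniform modulo 1, so a suitable $m'$ exists with probability at most $2N\tau$. The cell thus fails to pack with probability at most $2\cdot3^{k-1}\varepsilon$. This event depends only on $z$.

If the shifted cap does not pack for $\mathbb Z^{k+1}$, there is a nonzero $(a,a',b)\in\mathbb Z^{k-1}\times\mathbb Z\times\mathbb Z$ with
$$|a'|<\eta/\tau,\qquad\|a+a'\sigma\|_\infty<\eta/\omega,\qquad|(a,a')\cdot(z+c)+b|<\eta.$$
Since $\eta<1$, we have $(a,a')\ne0$. We count the pairs that satisfy the first two inequalities.

- The expected number with $a'\ne0$ is at most $(2\eta/\tau)(2\eta/\omega)^{k-1}$.
- Pairs with $a'=0$ exist only if $\eta/\omega>1$. In that case $\eta/\tau>1$, and they number at most $(\eta/\tau)(3\eta/\omega)^{k-1}$.

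Given $z$ and such a pair, a suitable $b$ exists with probability at most $2\eta$ over $c$. The shifted cap thus fails to pack with probability at most $2\cdot3^k\varepsilon^2$. This event depends only on $z$ and $c$.

Averaging over $c$ and then over $\theta$, the probability of success is at least
$$\big(\varepsilon(1-2\cdot3^{k-1}\varepsilon)-2\cdot3^k\varepsilon^2\big)\,\varepsilon^2\ge\varepsilon^3/2$$
for small $\varepsilon$. This proves the claim.

*Selection.* In the coordinates $(y,u)$, take a uniformly random translate of the lattice $12k\,(\omega\mathbb Z^{k-1}\times\tau\mathbb Z)$. The expected number of its successful points in $\Lambda$ is at least
$$\frac{\beta^{k-1}t}{(12k)^k\,\omega^{k-1}\tau}\cdot\frac{\varepsilon^3}2=\Omega(N^kB^{k-1}t)=\Omega(\Phi).$$
Fix random choices that attain this number. For each successful point, take a grid point of its cell and an integer form of its cap. Property (∗) gives the required strict inequalities. ∎

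### 4.2 Register programs

A *register program* has a finite control and real registers $r_1,\dots,r_m$ confined to $[-R,R]$, where $R=6W(p)$. An instruction relates old values $r_i$ to new values $r_i'$. It is a conjunction of non-strict inequalities comparing $r_i'$, $r_i'-r_i$ or $r_i'-r_j'$ with integer forms. The program begins with an instruction that does not refer to old values. In our descriptions, registers that are not assigned keep their values.

**Lemma 4.2.** A program with $m$ registers is simulated by a PTA with $m+1$ clocks that does not depend on $B$ or $N$. In this PTA:

1. at each location after the initial instruction, the clock and parameter values determine the current register values;
2. at a given location, equality and inclusion of hulls are equivalent to equality and inclusion of the slices at all $v\in\Gamma$.

*Proof.* Each instruction takes one round of duration $T=2mR$, measured by a clock $x_0$. It is implemented by a chain of $m+1$ edges.

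For $1\le i\le m$, the $i$-th edge requires $(2i-2)R\le x_0\le2iR$ and resets $x_i$. Taking it encodes the value $r_i'=x_0-(2i-1)R$. Just before this reset,
$$x_i=T+r_i'-r_i,\qquad x_j=2(i-j)R+r_i'-r_j'\quad(1\le j<i),$$
where the first identity holds from the second round on. So each inequality of the instruction is a guard on one of these edges. The last edge tests $x_0=T$ and resets $x_0$.

At each location after the first round, the sum of $x_i-x_0$ and the latest value of $r_i$ is a fixed form. This proves (1).

Give every location the invariants $x_0\le T$ and $x_i\le2T$, which the simulation respects. All clocks then stay below $M$, so extrapolation has no effect. Moreover, $C$ and $\mathrm{IH}_N(C)$ have the same slices on $\Gamma$, and these slices determine $\mathrm{IH}_N(C)$. This proves (2). ∎

### 4.3 A three-clock automaton

The program $\mathcal U_k$ has two registers $Z$ and $Y$. It starts by choosing $Z\in[0,5W]$ and setting $Y=0$. It may then perform the following instructions in any order:

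- choose a new value $Y'\le Y+g$, where $g\in\{\pm1,\pm p_1,\dots,\pm p_k\}$;
- test $Z\le Y$;
- set $Y$ to $0$.

The inequality in the first instruction matters. The value of a steep form may be far outside the register range, so it cannot be computed exactly. It can still be imposed as an upper bound.

**Lemma 4.3.** For every integer form $\lambda$ there is a sequence of instructions $\mathrm{cut}(\lambda)$ with the following property. For every $v\ge0$ and $z\in[0,5W(v)]$, the sequence can be completed from $(Z,Y)=(z,0)$ if and only if $z\le\lambda(v)$. It then ends in $(z,0)$.

*Proof.* If $\lambda=0$, the test alone suffices. Otherwise, let $\vartheta$ increase from 0 to 1 and round the coefficients of $\vartheta\lambda$ towards zero, making simultaneous changes one at a time. We obtain a walk $0=\kappa_0,\kappa_1,\dots,\kappa_m=\lambda$ with steps in $\{\pm1,\pm p_1,\dots,\pm p_k\}$. It satisfies $\kappa_j=\vartheta_j\lambda+e_j$, where $0=\vartheta_0\le\dots\le\vartheta_m=1$, $e_0=e_m=0$, and all coefficients of $e_j$ lie in $[-1,1]$.

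The sequence performs these steps on $Y$, tests $Z\le Y$, and clears $Y$. At the test we have $Y\le\lambda(v)$, so $z\le\lambda(v)$ is necessary.

Conversely, suppose $z\le\lambda(v)$. Choose $Y_j=\vartheta_jz+e_j(v)$, which lies in $[-W,6W]$. Then $Y_{j+1}-Y_j\le(\kappa_{j+1}-\kappa_j)(v)$ and $Y_m=z$, so the sequence can be completed. ∎

**Theorem 4.4.** For every $k\ge1$ there is a PTA $\mathcal A$ with three clocks, $k$ parameters and non-strict constraints such that $H_{\mathcal A}(B,N)\ge2^{\Omega(\Phi_k(B,N))}$ for all $B\ge2$ and $N\ge1$.

*Proof.* Take the PTA simulating $\mathcal U_k$. It always has at least two hulls, so we may assume that $BN$ is large and apply Lemma 4.1.

For $I\subseteq\{1,\dots,n\}$, execute $\mathrm{cut}(\lambda_i)$ for each $i\in I$. At $v_j$, the register $Z$ then ranges over $[0,f_I(v_j)]$, where
$$f_I=\min\big(5W,\ \min_{i\in I}\lambda_i\big).$$
We have $f_I(v_j)\ge\lambda_j(v_j)\ge0$, and $f_I(v_j)=\lambda_j(v_j)$ exactly when $j\in I$. By Lemma 4.2, the $2^n$ resulting hulls are distinct. ∎

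## 5 Consequences for synthesis algorithms

### 5.1 The cost of RIEF and RIAF

Given a set $G$ of target locations, the two algorithms have the same recursion tree [ALR26, Algorithms 1 and 2]. A call returns at once if its location is in $G$, or if its hull is the hull of an ancestor. Otherwise it makes a call on every nonempty successor.

**Theorem 5.1.** On each fixed PTA with non-strict constraints and $k\ge1$ parameters, RIEF and RIAF have recursion depth $2^{O(\Phi)}$ and make $2^{2^{O(\Phi)}}$ calls. For each $k$, there is a fixed such PTA with four clocks on which they have depth $2^{\Omega(\Phi)}$ and make $2^{2^{\Omega(\Phi)}}$ calls, for all $B\ge2$ and $N\ge1$.

*Proof.* The upper bounds follow from Theorem 3.6, since branching is bounded.

For the lower bounds, we may again assume that $BN$ is large. Use registers $Z_1,Z_2,Y$ and an unreachable target. Initially $Z_1,Z_2\in[0,5W]$ and $Y=0$. The program has two phases, starts in phase 1, and has an instruction that switches phase. In phase $j$ the register $Z_j$ is frozen. The program may choose $Z_{3-j}$ afresh in $[0,5W]$, and may apply the instructions of $\mathcal U_k$ to $(Z_{3-j},Y)$. The intermediate locations of an instruction belong to the phase in which it starts.

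Take the family of Lemma 4.1. Give a symbolic state in phase $j$ the *label*
$$\{i:\text{the largest value of }Z_j\text{ in the slice at }v_i\text{ is }\lambda_i(v_i)\}.$$
States of the initial instruction get the label $\emptyset$. By Lemma 4.2, the label depends only on the hull.

Let $I_1,\dots,I_{2^n-1}$ be any ordering of the nonempty subsets of $\{1,\dots,n\}$. For each $I_s$ in turn, choose the unfrozen register afresh, cut it by all $\lambda_i$ with $i\in I_s$, and switch phase. At every $v_i$, these operations can be completed whatever the frozen value, by choosing $0$ for the unfrozen register. So the labels along this path form consecutive blocks $\emptyset,I_1,\dots,I_{2^n-1}$.

If two states on the path have the same hull, they lie in the same block. Delete the segment between them. Successors are computed slice by slice, so all later hulls stay the same and remain nonempty. Repeating this gives a path with pairwise distinct hulls and the same sequence of blocks.

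Both algorithms follow this path to its end. It has length at least $2^n-1$, and the $(2^n-1)!$ orderings give different paths. ∎

### 5.2 Inclusion between hulls

A global set of visited hulls reduces the number of explored states to $2^{O(\Phi)}$. One may also discard each hull that is included in another. For one parameter and $N=1$, this second step does not improve the worst-case order.

**Proposition 5.2.** There is a fixed PTA with one parameter and non-strict constraints that, for $N=1$ and $B\ge16$, has $2^{\Omega(\sqrt B)}$ reachable hulls that are maximal for inclusion.

*Proof.* Registers that are only cleared, incremented by 1 and compared with one another act as integer counters, with values independent of $p$.

The program chooses $Z_1,Z_2\in[0,5W]$ and increments two counters $h,n$ arbitrarily often. Then, for $i=1,\dots,n$, it computes the form $\lambda_i$ of Example 3.1 exactly in $Y$. To do so, it clears $Y$, adds $n^2+i^2$ by counting loops, and then $2i$ times adds $h$ and subtracts $p$. It next tests either $Z_1\le Y$ or $Z_2\le Y$. At the end, it clears all registers except $h,n,Z_1,Z_2$ and enters a final location.

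Final hulls with different pairs $(h,n)$ are disjoint. For a given pair, the only choice in the path is the set $I$ of indices tested against $Z_1$.

Take $h=\lceil B/2\rceil$ and $n=\lfloor\sqrt B/4\rfloor$. At $p=h+j$ with $1\le j\le n$, the register $Y$ stays in $[0,2n^2+h]$, and all registers stay within range. If $j\in I$, the maximum of $Z_1$ there is $n^2-j^2$ and the maximum of $Z_2$ is larger. If $j\notin I$, the roles are exchanged. These $2^n$ hulls are therefore pairwise incomparable, and hence maximal. ∎

### 5.3 Reachability by covering: CEF

A hull records the behaviour of all grid valuations together. Integer completeness concerns one valuation at a time, and a convex combination involves at most $k+1$. We use a convergence test that remembers only this much.

The *truncation* of a grid point $(w,v)$ replaces each $w(x)$ by $\min(w(x),M)$. There are at most
$$\Xi=(MN+1)^{|X|}(BN+1)^k$$
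truncations. For $q\ge1$, a *$q$-witness* of $(\ell,C)$ consists of $\ell$ and a $q$-tuple of truncations of grid points of $C$.

```
Algorithm CEF_q(A, G)
  K ← ∅;  Seen ← ∅;  Waiting ← {initial symbolic state}
  while Waiting ≠ ∅ do
      remove a state (ℓ, C) from Waiting
      if ℓ ∈ G then
          K ← K ∪ (projection of C onto the parameters)
      else if some q-witness of (ℓ, C) is not in Seen then
          add all q-witnesses of (ℓ, C) to Seen
          add all nonempty successors of (ℓ, C) to Waiting
  return K
```

**Theorem 5.3.** On a PTA with non-strict constraints, $\mathrm{CEF}_q$ expands at most $|L|\,\Xi^q$ states. Its result $K$ has the following properties.

1. *Soundness:* $G$ is reachable for every $v\in K$.
2. *Integer completeness:* if $v\in\Gamma$ and $G$ is reachable for $v$, then $v\in K$.
3. *Convex combinations:* if $q\ge k+1$, then $K$ contains the projection of $\mathrm{IH}_N(C)$ for every reachable $(\ell,C)$ with $\ell\in G$.

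For fixed $\mathcal A$ and $q$, the running time is polynomial in $BN$.

*Proof.* Each expansion adds a new witness, which bounds their number. All generated states are reachable, which gives (1).

Suppose that one path $e_1\cdots e_m$ to $G$ is feasible for $v_1,\dots,v_q\in\Gamma$. We show that $K$ contains their convex hull. This gives (2) by repeating one valuation, and (3) by Carathéodory's theorem.

We may assume that the path meets $G$ only at its end. The dates of its edges are subject to difference constraints with grid constants, so each $v_j$ has a run with grid delays. Let $\chi_i$ be the witness formed from these $q$ runs just before $e_{i+1}$, or on arrival if $i=m$.

We show by induction that some generated state has the witness $\chi_i$. The initial state has $\chi_0$. If $i<m$ and a generated state has $\chi_i$, then some expanded state has it too. Clock valuations with the same truncation satisfy the same guards and invariants, and keep equal truncations under resets and delays. So the $e_{i+1}$-successor of that expanded state has $\chi_{i+1}$.

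For $i=m$, we obtain a target state whose projection is added to $K$. This projection is convex and contains $v_1,\dots,v_q$.

It remains to bound the time. A generated state has depth $m\le|L|\Xi^q$. It is a projection of a system of difference constraints on $m+2$ dates. Apart from the domain bounds, it is therefore described by sums of constraints along simple paths and cycles, whose coefficients are $O(m)$. In fixed dimension there are polynomially many such inequalities. So reduced descriptions have polynomial size, and successors can be computed in polynomial time. Finally, each of the $\Xi$ possible truncations is tested by checking a system of difference constraints for feasibility. ∎

Beyond these guarantees, CEF and RIEF may return different non-grid valuations.

**Remark 5.4.** We have left aside the trace-preservation algorithm RITP of [ALR26], because as printed it can return incorrect non-integer valuations. Take $p\in[0,1]$ and an initial location with invariant $x\le p\wedge x\le1-p$. Give it a self-loop resetting $x$, and an edge guarded by $y\ge1$ to a second location.

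That edge has no successor from the initial symbolic state. The initial state and its successor by the loop both have the hull $\{x=y=0,\ 0\le p\le1\}$. With reference valuation $p=0$, RITP therefore returns $[0,1]$. Yet the second location is reachable for $p=1/2$ and not for $p=0$.

## 6 Conclusion

### 6.1 Summary

For a fixed PTA with non-strict constraints and $k$ parameters in $[0,B]$, $B\ge2$, the logarithm of the number of hulls at precision $1/N$ has worst-case order
$$(BN)^{k-1}B^{1/(k+1)}N^{1/(k+1)^2}.$$
RIEF and RIAF can take time doubly exponential in this quantity. For reachability, testing for new tuples of grid points retains soundness and integer completeness at a cost polynomial in $BN$.

### 6.2 Future works

We do not know the exact order for two clocks, or the order of the number of inclusion-maximal hulls beyond the case $k=N=1$. Our lower bounds also use purpose-built automata. Whether the witness test helps on practical benchmarks remains to be determined by experiment.
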